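# Proximal Decomposition without Stored Centers: Optimal Round Complexity and a Lower Bound for Bounded Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract** In parallel proximal decomposition methods, every block remembers its own proximal center. This paper studies blocks that remember nothing between rounds. They rebuild their centers from broadcast vectors by linear combinations and exact proximal solves. For solvable inclusions with linearly coupled maximal monotone operators, we prove two results. First, with $O(\log^{14}(1/\varepsilon))$ solves per block and round, a recursive prediction-correction method reaches residual $\varepsilon$ in $O(1/\varepsilon)$ rounds. This order is optimal even for blocks with memory, and only $O(\log^{14}(1/\varepsilon))$ vectors of the size of the multiplier are kept between rounds. Second, with at most $s$ solves per round, every deterministic method needs $\Omega(\varepsilon^{-1-\eta_s}/(s\log(1/\varepsilon)))$ rounds on some high-dimensional instance, where $\eta_s=10^{-36s}$. This holds for adaptive parameters and unlimited coordinator memory. Thus bounded recomputation is polynomially slower than the optimum, while polylogarithmic recomputation loses only a constant factor in rounds.

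**Keywords** Structured monotone inclusion · Parallel splitting · Prediction-correction method · Memory · Lower complexity bound

**Mathematics Subject Classification** 47H05 · 65K15 · 90C60

## 1 Introduction

We study the following problem with $m$ separable blocks: find $x=(x_1,\dots,x_m)\in\mathbb R^d$ and $y,\lambda\in\mathbb R^\ell$ such that

$$0\in F_i(x_i)+A_i^T\lambda\quad(1\le i\le m),\qquad \lambda\in G(y),\qquad \sum_i A_ix_i=y. \tag{1.1}$$

Here $F_i$ and $G$ are maximal monotone. Put $F=F_1\times\dots\times F_m$ and $A=[A_1\cdots A_m]$. Then (1.1) asks for a zero $w=(x,\lambda)$ of the maximal monotone operator

$$T(x,\lambda)=\big(F(x)+A^T\lambda\big)\times\big(G^{-1}(\lambda)-Ax\big).$$

For $F=\partial f$ and $G=\partial g$, this is the optimality system of $\min\{f(x)+g(y):Ax=y\}$. The inclusion $0\in\sum_iM_i(\lambda)$ is the case $F_i=M_i^{-1}$, $A_i=-I$, $G^{-1}=0$.

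Chen and Teboulle [1] and He [2] gave methods that solve the block subproblems in parallel. Huang and Liu [3] combined the two. They attach to each subproblem a proximal term centered at the block's previous iterate, and then make a correction step. Such centers occupy $d$ numbers, although the blocks interact only through $\ell$ constraints. For stationary splittings that call each resolvent once per iteration, memory of this size is unavoidable: Ryu [4] and Malitsky and Tam [5] proved that a sum of $m$ operators requires $m-1$ stored vectors. See [6] for a recent method with minimal storage in that class.

One can instead keep the centers fixed. For convex minimization on bounded domains, the dual function is then smooth, and acceleration gives $O(1/\varepsilon)$ rounds [7, 8]. For general monotone operators the smoothed dual map is only cocoercive, and the same approach takes about $\varepsilon^{-2}$ rounds. Optimal methods with few stored vectors are known for sums of Lipschitz operators [9], but they do not cover several set-valued blocks.

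Can blocks without memory attain the order $1/\varepsilon$ on all of (1.1), and how much must they recompute? We show that polylogarithmic recomputation attains this order with no logarithmic loss in rounds (Theorem 3.2). We also show that no deterministic method with bounded recomputation attains even the exponent $1+o(1)$ (Theorem 4.1). Unlike the bounds in [4, 5], the second result assumes neither stationarity nor prescribed coefficients. In particular, it allows computed step lengths such as those in [2, 3].

Section 2 defines the model and the algorithms, and Sect. 3 analyzes them. Section 4 proves the lower bound, and Sect. 5 concludes.

Throughout, the solution set $\mathcal W^*=T^{-1}(0)$ is nonempty and arithmetic is exact. Methods start at $0$ and know a positive bound $\Lambda\ge\|A\|$. We put $R=\operatorname{dist}(0,\mathcal W^*)$.

**Notation** Norms are Euclidean unless indicated, and $J_S=(I+S)^{-1}$. For maximal monotone $S$, both $J_S$ and $I-J_S$ are everywhere defined and nonexpansive. The components of $\tilde w_k$ are $(\tilde x_k,\tilde\lambda_k)$, and similarly for other decorations. The residual of $w$ is $\operatorname{dist}(0,T(w))$.

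## 2 Motivation and Algorithms

A coordinator handles $G$ and stores vectors of $\mathbb R^\ell$. It has the following access to the blocks.

**Definition 2.1** A *program of length $s$* is a list of $s$ entries. Entry $j$ consists of $\tau_j\ge0$, scalars $c_{ji}$ and a vector $p^j\in\mathbb R^\ell$. It defines

$$x^j=J_{\tau_jF}\Big(\sum_{i<j}c_{ji}x^i-A^Tp^j\Big), \tag{2.1}$$

where $J_{0F}=I$. A vector is *encoded* if it is a recorded linear combination of $x^1,\dots,x^s$. In a *round*, the coordinator broadcasts a program and receives $Ax$ for one encoded $x$. The blocks then erase everything.

Formula (2.1) separates over the blocks. A round can therefore be run in parallel, or block by block in one reusable workspace.

Any $k$ iterations of a standard splitting method can be encoded in $O(k)$ entries. Our aim is to shorten this history. We *replay* a long computation with one solve in place of each of its coarse steps. The replay is inexact, so a short additional phase turns its output back into an exact prediction-correction step. This keeps errors from accumulating across levels of recursion.

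Fix $a\in(0,1/8]$. For a maximal monotone $S$, call $(\tilde w,w^+)$ a *step of length $h$ for $S$ from $w$* if

$$\frac{w-w^+}{h}\in S(\tilde w),\qquad \|\tilde w-w^+\|^2\le(1-a)\|\tilde w-w\|^2. \tag{2.2}$$

This is the relative error condition of Solodov and Svaiter [10].

We apply it to *shifts* $S=T+\mu(\cdot-c)$, where $\mu\ge0$, $c=(c_x,c_\lambda)$ and $c_x$ is encoded. Adding another term of this form to a shift gives a shift. For fixed $\lambda$, write

$$S[\lambda]=F+\mu(\cdot-c_x)+A^T\lambda .$$

With $h'=h/(1+h\mu)$ we have

$$J_{hS[\lambda]}(v)=J_{h'F}\Big(\frac{v+h\mu c_x-hA^T\lambda}{1+h\mu}\Big).$$

Applying this resolvent to an encoded vector therefore takes one entry.

**Algorithm 2.1** (level 0). The input is a shift $S$ and a point $w$ with $x$ encoded. Let $0<h_0\le1/(2\Lambda)$.

**Step 1** (*proximal step*). Compute in parallel
$$\tilde x=J_{h_0S[\lambda]}(x),\qquad \tilde\lambda=J_{h_0(G^{-1}+\mu(\cdot-c_\lambda))}(\lambda+h_0Ax).$$

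**Step 2** (*direction step*). Return $\tilde w$ and
$$w^+=\big(\tilde x-h_0A^T(\tilde\lambda-\lambda),\ \tilde\lambda+h_0A(\tilde x-x)\big).$$

This is Tseng's step [11]. It takes two rounds, for $Ax$ and $A\tilde x$, and adds two entries.

For the higher levels, choose an integer $n\ge2$ such that

$$q=\lceil320\sqrt n/a^2\rceil\quad\text{and}\quad M=q\lceil4\log_2n\rceil\quad\text{satisfy}\quad M+1\le an. \tag{2.3}$$

Put $h_j=nh_{j-1}/(1+a)$.

**Algorithm 2.2** (level $j\ge1$). The input is as above. Let $h=h_{j-1}$, $t=nh$, $g=qh$ and $S_1=S+(a/t)(\cdot-w)$.

**Step 1** (*anchored phase*). Set $w_0=w$. For $k=1,\dots,n$, obtain $(\tilde w_k,w_k)$ by calling level $j-1$ for $S_1$ from $w+(1-1/k)(w_{k-1}-w)$.

**Step 2** (*replay*). Delete the entries created in Step 1. Set $\bar x_0=x$ and append
$$\bar x_k=J_{hS_1[\tilde\lambda_k]}\big(x+(1-1/k)(\bar x_{k-1}-x)\big),\qquad k=1,\dots,n.$$
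Put $\bar w=(\bar x_n,\lambda_n)$, $w'_0=w+(1-q/n)(\bar w-w)$ and $S_2=S_1+(\cdot-w'_0)/g$.

**Step 3** (*repair phase*). For $k=1,\dots,M$, obtain $(\tilde w'_k,w'_k)$ by calling level $j-1$ for $S_2$ from $w'_{k-1}$.

**Step 4** (*replay*). Delete the entries created in Step 3. Set $\bar x'_0=x'_0$ and append
$$\bar x'_k=J_{hS_2[\tilde\lambda'_k]}(\bar x'_{k-1}),\qquad k=1,\dots,M.$$
Put $\bar w'=(\bar x'_M,\lambda'_M)$.

**Step 5** (*direction step*). Obtain $(\tilde w,w'')$ by calling level $j-1$ for $S_2$ from $\bar w'$. Put
$$\zeta_2=\frac{\bar w'-w''}{h},\qquad \zeta_1=\zeta_2-\frac{\tilde w-w'_0}{g},\qquad \zeta=\zeta_1-\frac at(\tilde w-w).$$
Return $\tilde w$ and $w^+=w-h_j\zeta$.

**Remark 2.1** Step 1 uses Halpern's anchoring, whose optimal residual estimates are due to Lieder [12] and Kim [13]. Accumulating regularizers goes back to recursive regularization [14]. Trading storage for recomputation is familiar from checkpointing [15], and implicitly stored iterates are used for bipartite matching in [16].

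## 3 Convergence Analysis

We begin with two consequences of monotonicity. The first shows that errors add in squares.

**Lemma 3.1** Let $S$ be maximal monotone and $\sigma$-strongly monotone, with $\sigma\ge0$. If $(w-w^+)/h\in S(\tilde w)$ and $z^+=J_{hS}(z)$, then
$$\|w^+-z^+\|^2\le\|w-z\|^2+\|\tilde w-w^+\|^2-\|(w-\tilde w)-(z-z^+)\|^2-2h\sigma\|\tilde w-z^+\|^2.$$

*Proof* The first three terms on the right, minus the left side, equal
$$2\langle(w-w^+)-(z-z^+),\tilde w-z^+\rangle .$$
This is at least $2h\sigma\|\tilde w-z^+\|^2$. ∎

If $0\in S(z)$ and (2.2) holds, we obtain

$$\|w^+-z\|^2\le\|w-z\|^2-a\|\tilde w-w\|^2-2h\sigma\|\tilde w-z\|^2,\qquad \|w-w^+\|\le2\|w-z\|. \tag{3.1}$$

The second lemma is a variable-step form of the invariant behind [12, 13]. Say that $(z,\eta)$ is *$t$-anchored* if $\eta\in S(z)$ and $\|z+t\eta\|\le\|z\|$. The inequality is equivalent to $2\langle\eta,z\rangle+t\|\eta\|^2\le0$. It persists when $t$ decreases, and it implies $t\|\eta\|\le2\|z\|$.

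**Lemma 3.2** Let $(z,\eta)$ be $t$-anchored, $0<g<t$ and $\gamma=1-g/t$. Put $z'=J_{gS}(\gamma z)$ and $\eta'=(\gamma z-z')/g$. Then $(z',\eta')$ is $(t+g)$-anchored.

*Proof* Substitute $\gamma z=z'+g\eta'$ in $\gamma\langle\eta'-\eta,z'-z\rangle\ge0$ and multiply by $2t/g$. This gives
$$2\langle\eta',z'\rangle+2t\|\eta'\|^2\le\gamma\big(2\langle\eta,z\rangle+2t\langle\eta,\eta'\rangle\big)\le\gamma t\big(2\langle\eta,\eta'\rangle-\|\eta\|^2\big)\le\gamma t\|\eta'\|^2.$$
Finally, $2t-\gamma t=t+g$. ∎

### 3.1 Correctness of the recursion

**Theorem 3.1** Under (2.3), level $j$ returns a step of length $h_j$ for $S$ from $w$.

*Proof* At level 0, the inclusion in (2.2) follows from the two resolvent equations. The inequality follows from $\|\tilde w-w^+\|\le h_0\Lambda\|\tilde w-w\|$.

Let $j\ge1$ and assume the claim for level $j-1$. Translate so that $w=0$. Condition (2.3) implies $4/a\le q\le n/8$ and $n\ge320^2a^{-6}$.

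*An exact reference sequence.* Let $z_0=0$ and
$$z_k=J_{hS_1}\big((1-1/k)z_{k-1}\big),\qquad h\eta_k=(1-1/k)z_{k-1}-z_k.$$
The pair $(z_1,\eta_1)$ is $2h$-anchored. By Lemma 3.2, $(z_k,\eta_k)$ is $(k+1)h$-anchored. Put
$$z_*=J_{gS_1}\big((1-q/n)z_n\big),\qquad g\eta_*=(1-q/n)z_n-z_*,\qquad \rho=\|z_*\|.$$
By the same lemma, $(z_*,\eta_*)$ is $t$-anchored. Since $z_*=J_{hS_1}(z_*+h\eta_*)$ and $h\|\eta_*\|\le2\rho/n$,
$$\|z_k-z_*\|\le(1-1/k)\|z_{k-1}-z_*\|+3\rho/k\qquad(1\le k\le n).$$
Hence $\|z_k\|\le4\rho$ and $h\|\eta_k\|\le8\rho/k$.

*Steps 1 and 2.* Let $E_k=\|w_k-z_k\|^2$ and $\bar E_k=\|x_k-\bar x_k\|^2$. Let $b_k$ be the distance from $\tilde w_k$ to the input point of the $k$-th call. Lemma 3.1 and (2.2) give
$$\begin{aligned}E_k&\le(1-1/k)^2E_{k-1}+(1-a)b_k^2-(b_k-h\|\eta_k\|)^2\\&\le(1-1/k)^2E_{k-1}-\frac a2b_k^2+\frac{128\rho^2}{ak^2}.\end{aligned}$$
Lemma 3.1 also applies to the $x$-components, with the operator $S_1[\tilde\lambda_k]$. It gives
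$$\bar E_k\le(1-1/k)^2\bar E_{k-1}+b_k^2 .$$
Multiplying by $k^2$ and summing, we get $E_n+\frac a2\bar E_n\le128\rho^2/(an)$. By the Cauchy–Schwarz inequality and (2.3),

$$\|\bar w-z_n\|\le\sqrt{E_n}+\sqrt{\bar E_n}\le\frac{20\rho}{a\sqrt n}\le\beta,\qquad\text{where }\ \beta=\frac{aq\rho}{16n}. \tag{3.2}$$

*Steps 3 and 4.* The operator $S_2$ is $1/g$-strongly monotone, and its zero is $w^\circ=J_{gS_1}(w'_0)$. Since $I-J_{gS_1}$ is nonexpansive,
$$\|w'_0-w^\circ\|\le g\|\eta_*\|+\beta\le\rho.$$
Now let $E_k=\|w'_k-w^\circ\|^2$, $\bar E_k=\|x'_k-\bar x'_k\|^2$ and $b_k=\|\tilde w'_k-w'_{k-1}\|$. We have $a/2\ge2/q$ and $b_k^2+\|\tilde w'_k-w^\circ\|^2\ge E_{k-1}/2$. So (3.1) yields
$$E_k\le(1-1/q)E_{k-1}-\frac a2b_k^2.$$
Apply Lemma 3.1 to $S_2[\tilde\lambda'_k]$ and use $\|\tilde x'_k-\bar x'_k\|^2\ge\bar E_k/2-b_k^2$. This gives
$$\bar E_k\le(1+1/q)^{-1}\bar E_{k-1}+2b_k^2.$$
Thus $E_k+\frac a4\bar E_k$ contracts by the factor $(1+1/q)^{-1}$, and it is at most $\rho^2n^{-4}$ for $k=M$. It follows that $\|\bar w'-w^\circ\|\le\sqrt{5/a}\,\rho/n^2$. By (3.1),

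$$g\|\zeta_2\|\le2q\|\bar w'-w^\circ\|\le\beta. \tag{3.3}$$

*Step 5.* We have $\zeta_2\in S_2(\tilde w)$, $\zeta_1\in S_1(\tilde w)$ and $\zeta\in S(\tilde w)$. Put $u=\tilde w-z_*$ and $u'=\zeta_1-\eta_*$, so that $\langle u,u'\rangle\ge0$. Since $\tilde w+g\zeta_1=w'_0+g\zeta_2$, estimates (3.2) and (3.3) give $\|u+gu'\|\le2\beta$. Therefore
$$\|u\|\le2\beta\le a\rho/8,\qquad \|u+tu'\|\le(t/g)\|u+gu'\|\le a\rho/8.$$
As $(z_*,\eta_*)$ is $t$-anchored, we obtain
$$\|\tilde w+t\zeta_1\|\le(1+a/8)\rho,\qquad \|\tilde w\|\ge(1-a/8)\rho .$$
Finally, $\tilde w+t\zeta_1=(1+a)(\tilde w-w^+)$. Hence
$$\|\tilde w-w^+\|\le\frac{1+a/8}{(1-a/8)(1+a)}\|\tilde w\|\le(1-0.6a)\|\tilde w\|\le\sqrt{1-a}\,\|\tilde w\|.$$
This proves (2.2). ∎

### 3.2 Rounds and storage

**Theorem 3.2** Let $H>0$ and $L=\ln(3+\Lambda H)$. With suitable parameters, Algorithm 2.2 returns $\tilde w$ and $\zeta\in T(\tilde w)$, with encoded $x$-components, such that
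$$\|\zeta\|\le2R/H.$$
It uses $O(1+\Lambda H)$ rounds. Its programs have length $O(L^{14})$, and the coordinator stores $O(L^{14})$ vectors of $\mathbb R^\ell$ and $L^{O(1)}$ scalars. All constants are absolute.

*Proof* Call level $J$ for $T$ from $0$. By Theorem 3.1 and (3.1), $\|\zeta\|\le2R/h_J$. The number of rounds is
$$2(n+M+1)^J\le2\big((1+a)n\big)^J .$$

Let $e_j$ be the number of entries that a completed level-$j$ call leaves behind. Then $e_0=2$ and $e_j=n+M+e_{j-1}\le2+2nj$. Apart from its running subcall, an active level-$j$ call holds $O(ne_{j-1})$ entries and $O(n)$ other vectors. One call per level is active, so the total is $O(n^2J^2)$. The number of stored coefficients is at most quadratic in this total.

Put $B=2\Lambda H$ and $b=\ln B$. By increasing $H$, we may assume that $B$ exceeds a large absolute constant. Choose
$$J=\Big\lfloor\frac{b}{6\ln b}\Big\rfloor,\qquad a=\frac1J,\qquad n=\lceil(1+a)B^{1/J}\rceil,\qquad h_0=H\Big(\frac{1+a}{n}\Big)^J.$$
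Then $h_J=H$, $h_0\le1/(2\Lambda)$ and $n=(1+o(1))b^6$. Condition (2.3) holds because
$$\frac{M+1}{an}=O\Big(\frac{J^3\ln n}{\sqrt n}\Big)=O\big((\ln b)^{-2}\big).$$
Since $n\le(1+a)^2B^{1/J}$, there are at most $2(1+a)^{3J}B\le2e^3B$ rounds. Also $n^2J^2=O(b^{14})$. ∎

Taking $H=2R/\varepsilon$ gives residual $\varepsilon$ in $O(1+\Lambda R/\varepsilon)$ rounds. An upper bound on $R$ may be used in its place.

This order is optimal. When $F=0$ and $G^{-1}$ is constant, (1.1) is a linear system. A round then supplies one product $AA^Tp$, even if the blocks keep their memory. In high dimension, deterministic methods need $\Omega(\Lambda R/\varepsilon)$ products with $A$ and $A^T$ to reach residual $\varepsilon$ on such systems [17].

**Corollary 3.1** Suppose that $\mu\operatorname{dist}(w,\mathcal W^*)\le\operatorname{dist}(0,T(w))$ for all $w$, where $\mu>0$ is known. Put $\kappa=3+\Lambda/\mu$. Then a point within $2^{-k}R$ of $\mathcal W^*$ is found in $O(k\kappa)$ rounds, with programs of length $O(k\ln^{14}\kappa)$.

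*Proof* Take $H=4/\mu$ and make $k$ calls, each from the preceding $\tilde w$. By (3.1), each call halves the distance to $\mathcal W^*$. ∎

## 4 A Lower Bound for Short Programs

We now give the coordinator more power. It has unlimited memory and knows $A$ and $G$. It receives every $Ax^j$ and every inner product $\langle x^i,x^j\rangle$ of the current round. It may choose each entry after seeing the answers for all earlier entries. It needs to output only a multiplier $\hat\lambda$.

**Theorem 4.1** There are absolute constants $c,\kappa_0>0$ with the following property. Let $s\ge1$, $\kappa\ge\kappa_0$ and $\eta_s=10^{-36s}$. There is a matrix $A$ with $\|A\|=1$, of dimensions polynomial in $\kappa$, such that the following holds for $G=\kappa I$. For every deterministic method that uses at most
$$\frac{c\,\kappa^{1+\eta_s}}{s\ln\kappa}$$
rounds with programs of length at most $s$, there is a maximal monotone, $1/\kappa$-strongly monotone $F$ for which the solution $w^*$ satisfies
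$$\|w^*\|\le3,\qquad\|\hat\lambda-\lambda^*\|\ge2/5.$$
In particular, $(x,\hat\lambda)$ has residual at least $2/(5\kappa)$ for every $x$.

The proof hides a chain of coordinates, as is usual for resisting oracles [17, 18]. However, a chain that is much longer than $\kappa$ cannot resist all methods, by Theorem 3.2. We therefore build a relation that is monotone on the points that short programs can reach. These points are described by rational functions with at most $s$ poles. Monotonicity compares only two points at a time, so it involves at most $2s$ poles.

### 4.1 An inequality for rational functions of low degree

Let $\mathcal R$ be the space of complex rational functions $X(\nu)$ that vanish at infinity and have all their poles in $(-\infty,0)$. Let $\mathcal R_k$ consist of those with a denominator of degree at most $k$. Define
$$X_\infty=\lim_{\nu\to\infty}\nu X(\nu),\qquad \dot X=X_\infty-\nu X\in\mathcal R,\qquad \theta(X)=\frac1\pi\int_0^\infty X(\rho)\rho^{-1/2}\,d\rho .$$
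Note that $\theta(1/(\nu+\gamma))=\gamma^{-1/2}$ for $\gamma>0$. For $|\psi|<\pi$, put
$$P_\psi(X,Y)=\frac1\pi\int_0^\infty X(\rho e^{i\psi})\overline{Y(\rho e^{i\psi})}\,\rho^{-1/2}d\rho,\qquad Q_\psi(X)=\frac1\pi\int_0^\infty|X(\rho e^{i\psi})|^2\rho^{1/2}d\rho .$$

**Lemma 4.1** For $X\in\mathcal R$ the following hold.

1. $\operatorname{Re}\big(e^{-i\psi/2}\theta(X)\overline{X_\infty}\big)-\operatorname{Re}P_\psi(X,\dot X)=Q_\psi(X)\cos\psi$.
2. $P_{\pi/2}(X,X)\le P_{-\pi/2}(X,X)^{1/5}P_{3\pi/4}(X,X)^{4/5}$.
3. If $X\in\mathcal R_k$, then $Q_{3\pi/4}(X)\le10^{4k}Q_0(X)$.

Parts 2 and 3 also hold with all angles negated.

*Proof* Rotating the contour gives
$$\frac1\pi\int_0^\infty X(\rho e^{i\psi})\rho^{-1/2}d\rho=e^{-i\psi/2}\theta(X).$$
Substituting $\dot X=X_\infty-\nu X$ proves part 1.

The function $f(u)=X(e^u)e^{u/4}$ is analytic for $|\operatorname{Im}u|<\pi$ and decays exponentially on closed substrips. By a contour shift and Plancherel's theorem, $P_\psi(X,X)$ is a fixed multiple of $\int e^{-2\psi\omega}|\hat f(\omega)|^2d\omega$. Hölder's inequality proves part 2.

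For part 3, write $X=p/q$, where $\deg p<k$ and $q$ is a product of at most $k$ factors $\nu+\gamma$ with $\gamma>0$. Let $z=\rho e^{3\pi i/4}$. For $t\in[\rho,2\rho]$,
$$|z+\gamma|\ge(\rho+\gamma)\cos(3\pi/8)\ge\tfrac3{16}(t+\gamma).$$
The affine map from $[\rho,2\rho]$ to $[-1,1]$ sends $z$ to a point of modulus at most 5. There the $j$-th Legendre polynomial has modulus at most $(5+\sqrt{26})^j\le11^j$, by Laplace's integral formula. Expanding $p$ in these polynomials gives
$$|p(z)|^2\le\frac{k^2\,121^{k-1}}\rho\int_\rho^{2\rho}|p(t)|^2dt .$$
Together these bounds yield $|X(z)|^2\le10^{4k}\rho^{-1}\int_\rho^{2\rho}|X(t)|^2dt$. Multiply by $\rho^{1/2}$, integrate, and use $\int_{t/2}^t\rho^{-1/2}d\rho\le t^{1/2}$.

For the last assertion, replace $X(\nu)$ by $\overline{X(\bar\nu)}$. ∎

In the language of dissipative systems [19], part 1 says that $P_\psi$ is a storage function when $|\psi|\le\pi/2$. This allows phases up to $\pi/4$. The next lemma exceeds that limit for functions of low degree. From now on,
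$$k=2s,\qquad\delta=(4\cdot10^{4k})^{-4}.$$

**Lemma 4.2** If $|\arg\omega|\le\pi/4+\delta/4$, there is a Hermitian form $P$, positive semidefinite on all of $\mathcal R$, such that
$$\operatorname{Re}P(X,\dot X)\le\operatorname{Re}\big(\omega\,\theta(X)\overline{X_\infty}\big)\qquad\text{for all }X\in\mathcal R_k.$$

*Proof* Take
$$P=P_{-\pi/2}-\delta P_{\pi/2}+\delta^{5/4}\big(P_{3\pi/4}+10^{4k}P_0\big).$$
By Lemma 4.1(2) and Young's inequality, $\delta P_{\pi/2}\le P_{-\pi/2}+\delta^{5/4}P_{3\pi/4}$ as quadratic forms. Hence $P$ is positive semidefinite. By parts 1 and 3, the required inequality holds for
$$\omega_0=e^{i\pi/4}-\delta e^{-i\pi/4}+\delta^{5/4}\big(e^{-3\pi i/8}+10^{4k}\big)=e^{i\pi/4}(1+i\delta+\epsilon),\qquad|\epsilon|\le\delta/2.$$
Thus $\pi/4+\delta/4\le\arg\omega_0<\pi/2$. Negating the angles treats $\overline{\omega_0}$. Nonnegative combinations of the two forms cover the stated sector. ∎

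Let $Z$ be the shift on $\mathbb R^N$, with $Ze_j=e_{j+1}$ and $Ze_N=0$. Put
$$\alpha=\tfrac12+\tfrac\delta8,\qquad D=I-Z,\qquad K=\tfrac18(I-Z^T)^{-\alpha},\qquad\Phi=D^TKD,$$
where the power is the finite binomial series. Let $\mathcal X$ be the space of $N$-tuples of functions in $\mathcal R$ with real coefficients. The *degree* of $X\in\mathcal X$ is the degree of its least common denominator. The operations $X_\infty$, $\dot X$ and $\theta(X)$ act componentwise.

**Lemma 4.3**

1. There is a linear map $\iota$ from $\mathcal X$ to a real inner product space such that $\langle\iota X,\iota\dot X\rangle\le\langle X_\infty,K\theta(X)\rangle$ whenever $X$ has degree at most $2s$.
2. $\langle\Phi v,v\rangle\ge N^{\alpha-2}\|v\|^2/80$.
3. $D^TK$ is upper triangular, and $|(\Phi v)_j|\le\frac12\max_{i\ge j-1}|v_i|$.

*Proof* The matrix $K$ is Toeplitz. With a suitable sign convention for the Fourier series $\hat u$ of $u\in\mathbb C^N$,

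$$u^*Ku=\frac1{16\pi}\int_{-\pi}^\pi(1-e^{i\varphi})^{-\alpha}|\hat u(\varphi)|^2d\varphi. \tag{4.1}$$

The factor $(1-e^{i\varphi})^{-\alpha}$ has argument at most $\alpha\pi/2\le\pi/4+\delta/4$ in absolute value. Its real part is at least $|\varphi|^{-\alpha}/2$.

In particular, the Hermitian part of $K$ is positive definite. Diagonalize the Hermitian and skew-Hermitian parts simultaneously by congruence. This gives complex linear functionals $l_j$ and numbers $\omega_j$ in the above sector such that
$$v^*Ku=\sum_j\omega_j\,l_j(u)\overline{l_j(v)}.$$
Let $P^{(j)}$ be the form given by Lemma 4.2 for $\omega_j$. Equip $\mathcal X$ with the semi-inner product $\sum_j\operatorname{Re}P^{(j)}(l_jX,l_jY)$, and let $\iota$ be the quotient map by its null space. This proves part 1.

For part 2, let $u=Dv$, so that $v_j=\sum_{i\le j}u_i$. Parseval's identity, the Cauchy–Schwarz inequality and (4.1) give
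$$v_j^2\le16\langle Ku,u\rangle\cdot\frac1{2\pi}\int_{-\pi}^\pi\min\{N,\pi/|\varphi|\}^2|\varphi|^\alpha d\varphi\le80N^{1-\alpha}\langle\Phi v,v\rangle .$$
Now sum over $j$.

Finally, $D^TK=\frac18(I-Z^T)^{1-\alpha}$, and the Taylor coefficients of $(1-z)^{1-\alpha}$ have absolute sum 2. This proves part 3. ∎

### 4.2 Proof of Theorem 4.1

Put $\mu=1/\kappa$. Let $N$ be the largest even integer with $N^{2-\alpha}\le\kappa^{3/2}/1000$. We have
$$\frac{3/2}{2-\alpha}\ge1+\frac\delta{12}\ge1+\eta_s .$$
So, for large $\kappa_0$, we have $c_1\kappa^{1+\eta_s}\le N\le\kappa^2$ with an absolute $c_1>0$.

Let $\ell=2N+1$. Write $x=(r,v,\xi)$, with $r\in\mathbb R^\ell$ and $v\in\mathbb R^N$, and set $Ax=-r$. For now $\xi$ lies in the range of $\iota$. It will be placed in $\mathbb R^{N+2}$ at the end. Define
$$v^\circ=N^{-1/2}(1,\dots,1)^T,\qquad \chi(v)=\begin{cases}\mu N^{-1/2}\|v\|_1,&\|v\|_\infty\le1,\\+\infty,&\text{otherwise.}\end{cases}$$
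Both $Dv^\circ$ and $\Phi v^\circ$ are multiples of $e_1$. Let $U\in\mathbb R^{\ell\times N}$ have orthonormal columns $u_1,\dots,u_N$, to be chosen during the run.

**Step 1: a monotone relation.** Let $\Gamma$ consist of all pairs

$$x=(r,\ v,\ \iota X),\qquad f=\big(Uv,\ D^TK\theta(X)+h-U^Tr,\ -\iota\dot X\big), \tag{4.2}$$

where $r\in\mathbb R^\ell$, $h\in\partial\chi(v)$, and $X\in\mathcal X$ has degree at most $s$ and satisfies $X_\infty=D(v-v^\circ)$.

Take two such pairs and put $Y=X-X'$. Then $Y$ has degree at most $2s$, and $Y_\infty=D(v-v')$. The terms containing $U$ cancel, so Lemma 4.3(1) gives
$$\langle f-f',x-x'\rangle=\langle h-h',v-v'\rangle+\langle Y_\infty,K\theta(Y)\rangle-\langle\iota Y,\iota\dot Y\rangle\ge0.$$
Thus $\Gamma$ is monotone for every $U$. We will take $F=F_0+\mu I$, where $F_0$ extends a finite part of $\Gamma$.

**Step 2: a solution.** Let $v^*$ be the unique solution of the strongly monotone inclusion
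$$0\in\mu^{-1/2}\Phi(v-v^\circ)+\partial\chi(v)+\mu'v,\qquad\mu'=\mu+\frac{\mu}{1+\mu^2}.$$
Let $h^*\in\partial\chi(v^*)$ be the corresponding subgradient, and put
$$\lambda^*=\frac{Uv^*}{1+\mu^2},\qquad r^*=-\mu\lambda^*,\qquad X^*=\frac{D(v^*-v^\circ)}{\nu+\mu}.$$
Since $\dot X^*=\mu X^*$, the resulting pair (4.2) satisfies

$$f^*+\mu x^*+A^T\lambda^*=0,\qquad\mu\lambda^*-Ax^*=0. \tag{4.3}$$

Let $e=v^*-v^\circ$. Because $\mu v^\circ\in\partial\chi(v^\circ)$, monotonicity gives
$$\mu^{-1/2}\langle\Phi e,e\rangle\le3\mu\|e\|.$$
Lemma 4.3(2) and the choice of $N$ then give $\|e\|\le1/4$. By Lemma 4.3(1),
$$\mu\|\iota X^*\|^2\le\mu^{-1/2}\langle\Phi e,e\rangle\le3\mu/4.$$
It follows that

$$\|(x^*,\lambda^*)\|\le3,\qquad\Big(\sum_{j>N/2}\langle\lambda^*,u_j\rangle^2\Big)^{1/2}\ge\frac{2^{-1/2}-1/4}{1+\mu^2}\ge\frac25. \tag{4.4}$$

**Step 3: answering an entry.** A resolvent of $F_0+\mu I$ is a resolvent of $F_0$ with a rescaled argument and a parameter $\tau\le\kappa$. At entry $j$ of a round, this argument has the form $z=(z_1,z_2,\iota C)$. Inductively, the denominator of $C$ divides $\prod_{i<j}(1+\tau_i\nu)$, where the $\tau_i$ are the rescaled parameters of this round.

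If $\tau=0$, answer $z$. Otherwise let $v$ solve the strongly monotone inclusion

$$(\tau+\tau^{-1})v+\sqrt\tau\,\Phi v+\partial\chi(v)\ \ni\ U^Tz_1+\frac{z_2}\tau+\sqrt\tau\,\Phi v^\circ-D^TK\,\theta\Big(\frac C{1+\tau\nu}\Big), \tag{4.5}$$

with subgradient $h$. Put
$$r=z_1-\tau Uv,\qquad X=\frac{C+\tau D(v-v^\circ)}{1+\tau\nu}.$$
Then $X_\infty=D(v-v^\circ)$ and $X-\tau\dot X=C$. The claim about denominators is preserved, so $X$ has degree at most $s$. By (4.5), the pair (4.2) satisfies $x+\tau f=z$. Hence $x$ is the correct answer for every maximal monotone $F_0$ that contains this pair.

**Step 4: each entry reveals few columns.** Let $\Delta=1+\lceil\log_2(\kappa^{3/2}\sqrt N)\rceil$. We maintain an index $J$, initially 0, with the following properties.

- Only $u_1,\dots,u_J$ have been chosen. The other columns will be orthogonal to all vectors $p^j$ broadcast so far.
- Every $r$-component produced lies in the span of these $p^j$ and $u_1,\dots,u_J$.
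- Every $v$ produced is supported in $\{1,\dots,J\}$, and every $X$ in $\{1,\dots,J+1\}$.

When a new entry arrives, add its vector to the orthogonality requirement. The right side of (4.5) is then determined without the unchosen columns. By Lemma 4.3(3), it is supported in $\{1,\dots,J+1\}$.

Put $\beta_j=\max_{i\ge j}|v_i|$, which is at most 1. If $v_i\ne0$, then $h_i$ has the sign of $v_i$ and $|h_i|\ge\mu/\sqrt N$. So, for $j\ge J+2$, (4.5) and Lemma 4.3(3) give
$$(\tau+\tau^{-1})\beta_j\le\max\Big\{0,\ \tfrac12\sqrt\tau\,\beta_{j-1}-\mu/\sqrt N\Big\}.$$
Hence $\beta_j\le\beta_{j-1}/2$. Since $\tau\le\kappa$, we also have $\beta_j=0$ as soon as $\beta_{j-1}\le\kappa^{-3/2}N^{-1/2}$. Thus $v$ is supported in $\{1,\dots,J+\Delta\}$.

Choose the next $\Delta$ columns subject to the orthogonality requirement, and increase $J$ by $\Delta$. The three properties are preserved. The vector $Ax=-r$ and all inner products given to the coordinator are now determined.

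**Step 5: conclusion.** For small $c$, the method uses at most $N/(2\Delta)$ entries in total, so it ends with $J\le N/2$. Choose the remaining columns orthogonal to $\hat\lambda$ as well. The dimension $\ell=2N+1$ leaves room for all these choices.

The pairs used in Step 3, together with $(x^*,f^*)$, form a finite monotone set. Their third components span a space of dimension at most $N+2$, which we embed isometrically in $\mathbb R^{N+2}$. Let $F_0$ be a maximal monotone extension of this set, and let $F=F_0+\mu I$.

On this instance, the deterministic method receives exactly the answers constructed above and outputs $\hat\lambda$. By (4.3), the solution is $(x^*,\lambda^*)$. By (4.4), $\|w^*\|\le3$ and $\|\hat\lambda-\lambda^*\|\ge2/5$. The residual bound follows because $T$ is $\mu$-strongly monotone. ∎

**Remark 4.1** The instance has one block. Replacing it by $m$ copies, with $F_i(x_i)=m^{-1/2}F(\sqrt m\,x_i)$ and $A_i=m^{-1/2}A$, changes no answer and no norm. So the bound holds for every $m$.

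**Corollary 4.1** Consider deterministic methods for (1.1), in all dimensions, with $\Lambda=1$ and $R\le3$. As $\varepsilon\to0$, programs of length $O(\log^{14}(1/\varepsilon))$ suffice to reach residual $\varepsilon$ in $O(1/\varepsilon)$ rounds. Programs of length $\Omega(\log\log(1/\varepsilon))$ are necessary, even if $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ rounds are allowed.

*Proof* The first statement is Theorem 3.2. For the second, take $\kappa=1/(3\varepsilon)$ in Theorem 4.1. This gives $10^{-36s}\ln\kappa\le\ln s+O(\ln\ln\kappa)$, which forces $s=\Omega(\ln\ln\kappa)$. ∎

## 5 Conclusion

For linearly coupled monotone inclusions, the proximal centers need not be stored to obtain the optimal order of rounds. Polylogarithmically many multiplier vectors encode them. In the model of Definition 2.1, however, no deterministic method reaches this order with a bounded number of solves per round, whatever rule selects its parameters.

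Both results are asymptotic. The constants in (2.3) are very large and $\eta_s$ is very small, so we make no claim about practical performance. The lower bound concerns general monotone operators and is not asserted for subdifferentials. It remains open to close the gap between $\log\log(1/\varepsilon)$ and $\log^{14}(1/\varepsilon)$, and to treat randomized methods.
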